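\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\rot}{\mathrm{rot}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Gaussian MIMO Cognitive Radio Networks:\\ The Price of Unidirectional Cooperation\\ When the Order Can Be Chosen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The broadcast channel obtained by letting all transmitters share all messages is a standard outer bound for cognitive interference channels. We determine its worst-case looseness for $K$-user Gaussian multiple-antenna channels with cumulative message sharing, when the order of cognition can be chosen. Under a total power constraint, for all gains and at every power, some order attains a fraction $c_K$ of the broadcast sum capacity. The constant is explicit: it equals $1/2$ for $K\le4$ and tends to $\sqrt2-1$. Under individual power constraints, time-sharing between orders attains the same fraction, and also one quarter of the entire broadcast capacity region. Multiple-antenna examples show that $c_K$ is optimal for every $K$, and that $1/4$ is the best constant valid for all $K$. With single antennas, a greedy order attains half of the broadcast sum capacity up to $\frac34K\log_2K$ bits. For three users, primary-only and cognitive-only message sharing can lose a factor of three, however the roles are assigned.
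\end{abstract}

\section{Introduction}
In the overlay model of cognitive radio \cite{dmt}, a cognitive transmitter knows the message of a primary transmitter in advance. It can relay that message and precode against it, but it receives no such help in return. Nagananda, Mohapatra, Murthy and Kishore \cite{nmmk} studied three versions of this one-way cooperation among three users: cumulative (CuMS), primary-only (PrMS) and cognitive-only (CoMS) message sharing. Their outer bound rests on the multiple-antenna broadcast channel (BC), in which messages are shared in both directions. They attribute part of the gap in their plots to this extra cooperation. We ask how large that part can be.

\emph{Related work:} For two users, the sum capacity can have pre-log one under unidirectional sharing and two under bidirectional sharing \cite{ds}. Pre-logs of larger cognitive networks are studied in \cite{lsw,cj}. The closest work is that of Maamari, Tuninetti and Devroye \cite{mtd}. They extended CuMS to $K$ users, proved a general outer bound, and showed that dirty paper coding in the order of cognition comes within a constant gap of the sum capacity of the symmetric Gaussian channel. For that channel, with interference exponent $\alpha\ne1$, they found $K\max\{1,\alpha\}-\alpha$ generalized degrees of freedom, against $K\max\{1,\alpha\}$ for the BC. Other special regimes are surveyed in \cite{survey}. For arbitrary gains and a free choice of order, the only earlier guarantee we know is the factor $K$ given by time division. The study of worst-case ratios over a class of networks was proposed by Chan, Wang and Jafar \cite{cwj}, who compared the BC with treating interference as noise under finite-precision channel knowledge.

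\emph{Our contribution:} We show that on Gaussian channels, once the order of cognition can be chosen, the BC bound is never loose by more than an absolute constant.
\begin{enumerate}
\item For the sum capacity, we find the exact worst-case factor over multiple-antenna channels for every $K$. It is $2$ for $K\le4$ and $15/7$ for $K=5$, and its supremum is $1+\sqrt2$. This holds for one order under a total power constraint, and for time-shared orders under individual constraints.
\item For the whole region, with time-shared orders, the supremum of the factor over all $K$ and all multiple-antenna channels is exactly $4$.
\item With single antennas, one order and individual constraints, the factor for the sum capacity is $2$, up to an additive term that depends only on $K$.
\item With the roles fixed as in \cite{nmmk}, the worst-case factor for the outer bound of that paper is exactly $3$. Reassigning the roles does not reduce it for PrMS or CoMS.
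\end{enumerate}
The coding tools are standard, and Lemma \ref{lem:rank} is a form of the converse in \cite{mtd}. The new parts are the inequalities for log-determinants along random and greedy orders, and the channels that show them to be sharp.

Section II sets up the model. Section III states and proves the achievability theorem. Section IV gives two extensions and the matching outer bounds. Section V returns to the three-user channels of \cite{nmmk}, and Section VI concludes. The construction for the factor $4$ is in the Appendix.

\section{Channel Model and Preliminaries}
There are $K\ge2$ senders and $K$ receivers, indexed by $[K]=\{1,\dots,K\}$, each with a finite number of antennas. The channel is
\[
Y_k=\sum_{j=1}^K\bH_{kj}X_j+Z_k,\qquad k\in[K].
\]
The real matrices $\bH_{kj}$ are fixed and known to all terminals, and all noise entries are independent $\mathcal N(0,1)$. We write $\bH_{A,B}$ for the submatrix with receivers in $A$ and senders in $B$. Receiver $k$ wants the message $m_k$. Messages are independent and uniform, and the average error probability must vanish as the block length $n$ grows. Logarithms are to base $2$.

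\emph{Individual constraints} $\bP=(P_1,\dots,P_K)$, with $P_k>0$, require $\E\|X_k^n\|^2\le nP_k$. A \emph{total constraint} $\bar P$ requires $\sum_k\E\|X_k^n\|^2\le n\bar P$. The \emph{pre-log} of a rate is its limiting ratio to $\frac12\log P$ when $P_k=P$ (or $\bar P=KP$) and $P\to\infty$.

\subsection{Message-Sharing Mechanisms}
\begin{enumerate}
\item In CuMS with order $\pi$, a permutation of $[K]$, sender $\pi(j)$ knows $m_{\pi(1)},\dots,m_{\pi(j)}$. The capacity region is $\fC_\pi$.
\item In the BC, every sender knows every message. The capacity region is $\fC_\BC$.
\item In \emph{rotating} CuMS, the block is divided into slots, each with its own order and its own independent sub-messages. The region $\fC_\rot(\bP)$ is the closure of the set of finite convex combinations $\sum_s\theta_sR^s$ with $R^s\in\fC_{\pi_s}(\bP^s)$, $\bP^s\ge0$ and $\sum_s\theta_s\bP^s\le\bP$.
\end{enumerate}
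The corresponding maximum sum rates are $C_\pi$, $C_\BC$ and $C_\rot$. For three users, PrMS gives one primary message to both other senders, and CoMS gives one cognitive sender both other messages. In either case there is no further sharing.

\subsection{The Dual Channel}
Given numbers $\lambda_j>0$ and covariance matrices $Q_k$ of the size of receiver $k$, define
\begin{equation}\label{eq:f}
G_{kj}=\lambda_j^{-1/2}Q_k^{1/2}\bH_{kj},\qquad
f(A,B)=\tfrac12\log\det\bigl(I+G_{A,B}G_{A,B}^T\bigr),\qquad \Phi=f([K],[K]),
\end{equation}
with $f=0$ if either set is empty. We use the BC capacity theorem \cite{wss} in its dual form \cite{vjg}, applied to the inputs $\sqrt{\lambda_j}X_j$.

\begin{lemma}[\cite{wss,vjg}]\label{lem:bc}
If $R$ is achievable on the BC under the constraint $\sum_j\lambda_j\E\|X_j^n\|^2\le n\bar P$, then there are $Q_k\succeq0$ with $\sum_k\tr Q_k\le\bar P$ such that $\sum_{k\in A}R_k\le f(A,[K])$ for all $A\subseteq[K]$.
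\end{lemma}

Let $\tilde Y=G\tilde X+Z$, where $\tilde X$ is standard Gaussian and independent of $Z$. For $k\notin A$,
\begin{equation}\label{eq:inc}
f(A\cup\{k\},B)-f(A,B)=h(\tilde Y_k\mid\tilde Y_A,\tilde X_{B^c})-h(Z_k)\ge0 .
\end{equation}
This increment can only decrease when $A$ grows or $B$ shrinks. Thus $f$ is monotone and submodular in $A$. Transposing $G$ shows that the same holds in $B$.

If $B$ is a uniformly random subset of size $j$, submodularity makes $\E f([K],B)$ and $\E f(B,[K])$ concave in $j$. This gives Han's inequality \cite{han} in the form
\begin{equation}\label{eq:han}
\E f([K],B)\ge j\Phi/K,\qquad \E f(B,[K])\ge j\Phi/K .
\end{equation}

\section{Achievability Theorem and Proof}
Let $p$ be the least positive integer with $p(p+1)\ge\binom K2$, and set
\[
c_K=\frac{p-K+1}{K}+\frac{K-1}{2p}.
\]
We have $p\le K-1$. Also $p\ge K/2$, since $p\le(K-1)/2$ would give $p(p+1)\le(K^2-1)/4<\binom K2$. The first values are $c_2=c_3=c_4=\frac12$, $c_5=\frac7{15}$ and $c_6=\frac{11}{24}$. With $x=(K-1)/K$, the arithmetic--geometric mean inequality gives $c_K\ge\sqrt{2x}-x>\sqrt2-1$. Since $p/K\to1/\sqrt2$, we have $c_K\to\sqrt2-1$.

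\begin{theorem}\label{thm:main}
The following hold for all numbers of antennas, all gains and all powers.
\begin{enumerate}
\item[(i)] Under a total constraint, $\frac1{K!}\sum_\pi C_\pi(\bar P)\ge c_K\,C_\BC(\bar P)$.
\item[(ii)] Under individual constraints, $C_\rot(\bP)\ge c_K\,C_\BC(\bP)$.
\item[(iii)] Under individual constraints, $\frac14\fC_\BC(\bP)\subseteq\fC_\rot(\bP)$.
\end{enumerate}
\end{theorem}

The proof has four parts. We describe a code for each order, analyze its sum rate, analyze its weighted rates, and then enforce the power constraints.

\subsection{Encoding and Decoding}
For an order $\pi$, let $A_j=\{\pi(1),\dots,\pi(j)\}$ and $A_0=\emptyset$. Define a rate vector $r=r(\pi)$ by
\begin{equation}\label{eq:r}
r_{\pi(j)}=f(A_j,A_{j-1}^c)-f(A_{j-1},A_{j-1}^c).
\end{equation}
The next lemma is the uplink--downlink argument of \cite{vt}, with each beam confined to the senders that know its message.

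\begin{lemma}\label{lem:dpc}
For every $\pi$ there is $\bP'$ with $\sum_j\lambda_jP'_j=\sum_k\tr Q_k$ and $r(\pi)\in\fC_\pi(\bP')$.
\end{lemma}
\begin{proof}
Relabel the users and rescale the inputs so that $\pi$ is the identity and $\lambda_j=1$. Write $Q_k=\sum_iq_iu_iu_i^T$ with unit vectors $u_i$, and call each term a \emph{stream} of user $k$. Number the streams user by user. Receiver $k$ decodes stream $i$ from $u_i^TY_k$, which has channel vector $h_i=u_i^T\bH_{\{k\},[K]}$ and unit noise variance.

Let stream $i$ belong to user $k$, and put $B=\{k,\dots,K\}$. Among unit vectors supported on the antennas of $B$, choose $v_i$ to maximize
\[
\gamma_i=q_i(h_iv_i)^2/\sigma_i,\qquad \sigma_i=1+\sum_{l<i}q_l(h_lv_i)^2 .
\]
Let $h_{l,B}$ be the restriction of $h_l$ to these antennas, and let $W=I+\sum_{l<i}q_lh_{l,B}^Th_{l,B}$. The maximum is $q_ih_{i,B}W^{-1}h_{i,B}^T$, so
\[
1+\gamma_i=\det\bigl(W+q_ih_{i,B}^Th_{i,B}\bigr)/\det W .
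\]
Over the streams of user $k$, the sum of $\frac12\log(1+\gamma_i)$ therefore telescopes to $r_k$.

Define powers $\omega_i\ge0$, from the last stream to the first, by
\[
\omega_i\sigma_i=q_i\Bigl(1+\sum_{l>i}\omega_l(h_iv_l)^2\Bigr).
\]
When these equations are added, the double sums cancel and leave $\sum_i\omega_i=\sum_iq_i$.

Send stream $i$ along $v_i$ with power $\omega_i$, using dirty paper coding against the streams $l<i$ \cite{costa,cs}. This has input covariance $\sum_i\omega_iv_iv_i^T$. Stream $i$ achieves the rate
\[
\frac12\log\Bigl(1+\frac{\omega_i(h_iv_i)^2}{1+\sum_{l>i}\omega_l(h_iv_l)^2}\Bigr)=\frac12\log(1+\gamma_i).
\]
A codeword of user $k$ depends only on $m_1,\dots,m_k$ and is sent only by senders $k,\dots,K$. Hence the code is admissible for CuMS.
\end{proof}

\subsection{Analysis of the Sum Rate}
\begin{lemma}\label{lem:sum}
For a uniformly random order, $\E\sum_kr_k\ge c_K\Phi$.
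\end{lemma}
\begin{proof}
Put $\nu=\Phi/K$ and
\[
F_j=\E f(A_j,A_j^c),\qquad a_j=\E f(A_j,A_{j-1}^c)-F_{j-1},\qquad b_j=\E f(A_j,A_{j-1}^c)-F_j .
\]
At step $j$ the cut gains a receiver, worth $a_j\ge0$, and loses a sender, worth $b_j\ge0$. The expected sum rate is $T=\sum_ja_j$. Since $F_0=0$ and $a_j-b_j=F_j-F_{j-1}$, every $s$ satisfies
\begin{equation}\label{eq:split}
T=\sum_{j\le s}b_j+F_s+\sum_{j>s}a_j .
\end{equation}

Fix $1\le j<K$. Given $A_j=A$, the user $\pi(j+1)$ is uniform on $A^c$ and the user $\pi(j)$ is uniform on $A$. By submodularity,
\begin{align*}
\sum_{k\in A^c}\bigl[f(A\cup\{k\},A^c)-f(A,A^c)\bigr]&\ge f([K],A^c)-f(A,A^c),\\
\sum_{k\in A}\bigl[f(A,A^c\cup\{k\})-f(A,A^c)\bigr]&\ge f(A,[K])-f(A,A^c).
\end{align*}
Taking expectations and using \eqref{eq:han} gives
\begin{equation}\label{eq:ab}
a_{j+1}\ge\nu-\frac{F_j}{K-j},\qquad b_j\ge\nu-\frac{F_j}{j}.
\end{equation}

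Let $\mu$ be the maximum of $F_j/(j(K-j))$ over $K-p\le j\le p$, attained at $j=s$. In this range, \eqref{eq:ab} gives $a_{j+1}\ge\nu-j\mu$ and $b_j\ge\nu-(K-j)\mu$. Define $\theta$ by
\[
\binom K2=p(p-1)+\theta p .
\]
The choice of $p$ gives $0\le\theta\le2$. Both $b_{K-p}$ and $a_{p+1}$ are nonnegative and at least $\nu-p\mu$, so their sum is at least $\theta(\nu-p\mu)$. Dropping the terms outside the range from \eqref{eq:split}, we obtain
\[
T\ge s(K-s)\mu+\sum_{i=K-s}^{p-1}(\nu-i\mu)+\sum_{i=s}^{p-1}(\nu-i\mu)+\theta(\nu-p\mu).
\]
The coefficient of $\mu$ is
\[
s(K-s)+\binom s2+\binom{K-s}2-p(p-1)-\theta p=0 .
\]
The coefficient of $\nu$ is $2p-K+\theta=Kc_K$.
\end{proof}

\subsection{Analysis of Weighted Rates}
\begin{lemma}\label{lem:weighted}
Let $w\ge0$, and suppose that $\sum_{k\in A}R_k\le f(A,[K])$ for all $A$. Then some order satisfies $w\cdot r\ge\frac14\,w\cdot R$.
\end{lemma}
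\begin{proof}
Label the users so that $w_1\ge\dots\ge w_K$. Let $J$ be a uniformly random subset of $[K]$. Put the users of $J$ first, in increasing order, and the other users after them. For every $k$, set
\[
\rho_k=h\bigl(\tilde Y_k\mid\tilde Y_{J\cap[k-1]},\tilde X_{J\cap[k-1]}\bigr)-h(Z_k).
\]
If $k\in J$ then $r_k=\rho_k$, and otherwise $r_k\ge0$. Since $\rho_k$ is independent of the event $k\in J$, we have $\E r_k\ge\frac12\E\rho_k$.

Enlarging the conditioning to $(\tilde Y_{[k-1]},\tilde X_J)$ and using \eqref{eq:inc} gives $\rho_k\ge f([k],J^c)-f([k-1],J^c)$. Hence, for every $l$,
\[
\sum_{k\le l}\E r_k\ge\tfrac12\E f([l],J^c)=\tfrac14\E\bigl[f([l],J)+f([l],J^c)\bigr]\ge\tfrac14f([l],[K])\ge\tfrac14\sum_{k\le l}R_k .
\]
Multiply by $w_l-w_{l+1}$, where $w_{K+1}=0$, and sum over $l$.
\end{proof}

\subsection{Power Constraints}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) follows from Lemmas \ref{lem:bc}, \ref{lem:dpc} and \ref{lem:sum} with $\lambda_j=1$.

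For (ii), take $w=(1,\dots,1)$ and $c=c_K$. For (iii), take any $w\ge0$ and $c=\frac14$. We put prices on the individual powers, as in \cite{yl}. The function
\[
V(\bP')=\max\{w\cdot R:R\in\fC_\rot(\bP')\}
\]
is finite, concave and nondecreasing. It therefore has a supergradient $\lambda^0\ge0$ at $\bP$.

Let $R\in\fC_\BC(\bP)$ and $\epsilon>0$, and put $\lambda_j=\lambda^0_j+\epsilon$. Apply Lemma \ref{lem:bc} with $\bar P=\lambda\cdot\bP$, then Lemma \ref{lem:sum} or \ref{lem:weighted}, and then Lemma \ref{lem:dpc}. This yields $\bP'$ with $\lambda\cdot\bP'\le\lambda\cdot\bP$ and
\[
c\,w\cdot R\le V(\bP')\le V(\bP)+\lambda^0\cdot(\bP'-\bP)\le V(\bP)+\epsilon\sum_jP_j .
\]
Letting $\epsilon\to0$ proves (ii). It also proves (iii), because $\fC_\rot(\bP)$ is closed, convex and closed under decreasing rates.
\end{proof}

\section{Extensions and Outer Bounds}
\subsection{Extensions}
Under individual constraints, rotation can be avoided at an additive cost that does not depend on the gains or powers.

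\begin{corollary}\label{cor:fixed}
If there are $N$ receive antennas in total, then
\[
\frac1{K!}\sum_\pi C_\pi(\bP)\ge c_K\Bigl(C_\BC(\bP)-\frac N2\log(KN)\Bigr).
\]
\end{corollary}
\begin{proof}
Rescale so that $P_k=1$, and take $\lambda_j=1$ and $Q_k=I/N$. The code of Lemma \ref{lem:dpc} has total power $1$, so it meets every individual constraint. Any admissible BC input has covariance at most $KI$. Letting the receivers cooperate gives
\begin{equation}\label{eq:coop}
C_\BC(\bP)\le\tfrac12\log\det(I+K\bH\bH^T)\le\Phi+\tfrac N2\log(KN).
\end{equation}
Now apply Lemma \ref{lem:sum}.
\end{proof}

With single antennas, an order adapted to the channel gives the fraction $\frac12$ for every $K$.

\begin{theorem}\label{thm:scalar}
If every terminal has one antenna, then $\max_\pi C_\pi(\bP)\ge\frac12C_\BC(\bP)-\frac34K\log K$.
\end{theorem}
\begin{proof}
Use the normalization of Corollary \ref{cor:fixed}. Having placed a set $A$ of users, place next a user $k\notin A$ that maximizes $\operatorname{Var}(\tilde Y_k\mid\tilde X_A,\tilde Y_A)$. By \eqref{eq:inc}, this maximum is $2^{2r_k}$.

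The potential $\Psi(A)=h(\tilde Y_{A^c}\mid\tilde X_A,\tilde Y_A)-h(Z_{A^c})$ starts at $\Phi$ and ends at $0$. With $A'=A\cup\{k\}$,
\[
\Psi(A)-\Psi(A')=r_k+I\bigl(\tilde X_k;\tilde Y_{[K]\setminus A'}\mid\tilde X_A,\tilde Y_{A'}\bigr).
\]
Let $\Sigma$ be the covariance of $\tilde Y_{[K]\setminus A'}$ given $(\tilde X_A,\tilde Y_{A'})$. By the choice of $k$, $\tr\Sigma\le K2^{2r_k}$. Conditioning also on the scalar $\tilde X_k$ changes $\Sigma$ to $\Sigma'=\Sigma-vv^T$ for some vector $v$, and $\Sigma'\succeq I$ because of the noise. If $A'\ne[K]$, then
\[
\det\Sigma/\det\Sigma'=1+v^T\Sigma'^{-1}v\le1+\|v\|^2\le\tr\Sigma .
\]
So the mutual information above is at most $r_k+\frac12\log K$; at the last step it is zero. Summing over the steps gives $\Phi\le2\sum_kr_k+\frac K2\log K$. Combine this with \eqref{eq:coop} for $N=K$.
\end{proof}

\subsection{Outer Bounds}
For an order $\pi$, define
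\[
d_j=\rank\bH_{A_j,A_{j-1}^c}-\rank\bH_{A_{j-1},A_{j-1}^c},\qquad d(\pi)=\sum_jd_j .
\]
The same expression gives the minimal rank of a completion of a block triangular matrix; see \cite{woe}, which also relates such ranks to the inverse matrix. The next lemma is the high-power form of the sum-rate bound in \cite[Theorem 2]{mtd}. Throughout, $\kappa$ denotes a positive constant that depends only on $\bH$ and may change from line to line.

\begin{lemma}\label{lem:rank}
For all $\bar P\ge0$, $C_\pi(\bar P)\le\frac12d(\pi)\log(1+\bar P)+\kappa$. Moreover,
\[
C_\rot(\bP)\le\tfrac12\max_\pi d(\pi)\,\log\Bigl(1+\sum_kP_k\Bigr)+\kappa .
\]
\end{lemma}
\begin{proof}
Take $\pi$ to be the identity. Fano's inequality and the chain rule give
\begin{align*}
n\sum_kR_k-o(n)&\le\sum_kI(m_k;Y^n_{\le k}\mid m_{<k})=\sum_jI(m_{\ge j};Y_j^n\mid m_{<j},Y^n_{<j})\\
&\le\sum_j\bigl[h(Y^n_j\mid X^n_{<j},Y^n_{<j})-h(Z^n_j)\bigr].
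\end{align*}
Let $B=\{j,\dots,K\}$. Projecting rows onto the row space of $\bH_{[j-1],B}$, write $\bH_{\{j\},B}=U\bH_{[j-1],B}+E$ with $\rank E=d_j$. Given $(X_{<j},Y_{<j})$, the output $Y_j$ is a known shift of $EX_B+Z_j-UZ_{<j}$. By the Gaussian maximum-entropy bound, the $j$th term is at most
\[
\tfrac n2\log\det(I+UU^T+\bar PEE^T)\le n\bigl(\tfrac12d_j\log(1+\bar P)+\kappa\bigr).
\]
The claim for rotation follows from the concavity of the logarithm.
\end{proof}

\begin{theorem}\label{thm:sumtight}
For every $K$ there is a channel with $p$ antennas at each terminal on which $C_\BC$ has pre-log $Kp$, while $d(\pi)=c_KKp$ for every order. Hence $c_K$ cannot be increased in Theorem \ref{thm:main}(i), Theorem \ref{thm:main}(ii) or Corollary \ref{cor:fixed}, even if the average over orders is replaced by the maximum.
\end{theorem}
\begin{proof}
Let $u_i=(1,i,\dots,i^{p-1})^T$ for $i\in[K]$. Any $p$ of these vectors are linearly independent. Define a block matrix $M$ by
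\[
M_{ij}=u_ju_i^T\quad(i\ne j),\qquad M_{ii}=tI,
\]
with $t$ so large that $M$ is invertible. Set $\bH=M^{-1}$. Zero-forcing shows that $C_\BC$ has pre-log $Kp$.

Let $A$ and $B$ be disjoint. The entry of $M_{A,B}$ in row $(i,\alpha)$ and column $(j,\beta)$ is $u_i(\beta)u_j(\alpha)$. Up to a permutation of columns, $M_{A,B}$ is thus the Kronecker product of an $|A|\times p$ and a $p\times|B|$ Vandermonde matrix. Its rank is $\varrho(|A|,|B|)$, where $\varrho(a,b)=\min(a,p)\min(b,p)$.

Write $y=\bH x$, so that $x=My$, and regard the coordinates of $x$ and $y$ as linear forms. Then $d_j$ is the number of dimensions that $y_{\pi(j)}$ adds to the span of $(x_{A_{j-1}},y_{A_{j-1}})$. That span has dimension $(j-1)p+\varrho(j-1,K-j+1)$. After $y_{\pi(j)}$ is added, the dimension is $jp+\varrho(j-1,K-j)$. Therefore
\[
d_j=\begin{cases}p,&j\le K-p,\\ (p-j+1)^+,&j>K-p.\end{cases}
\]
Summing gives
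\[
d(\pi)=p(K-p)+\binom{2p-K+1}2=p(p-K+1)+\binom K2=c_KKp. \qedhere
\]
\end{proof}

The fraction $\frac12$ in Theorem \ref{thm:scalar} is also optimal. Take the single-antenna channel whose only nonzero gains are $\bH_{12}=\bH_{21}=1$. Its BC pre-log is $2$, and $d(\pi)=1$ for every order. Whichever of users $1$ and $2$ comes later has rate zero, so Theorem \ref{thm:main}(iii) has no analogue for a single order.

\begin{theorem}\label{thm:regiontight}
For every $c>\frac14$ there are a number of users, a multiple-antenna channel and powers $\bP$ such that $c\,\fC_\BC(\bP)\not\subseteq\fC_\rot(\bP)$.
\end{theorem}
The proof is given in the Appendix.

\section{Examples and Discussion}
\subsection{Three-User Channels}
The outer bounds of \cite[Section IV-C]{nmmk} concern three single-antenna users with individual constraints. Each is the intersection of the total-power BC region, three single-user bounds, and a $2\times2$ point-to-point bound on the sum rate of one pair.

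\begin{corollary}\label{cor:three}
For each of CuMS, PrMS and CoMS, one third of every point in the outer bound of \cite{nmmk} is achievable, and no larger fraction works for all gains and powers. Moreover, there is a channel on which the BC has sum pre-log $3$, while PrMS and CoMS have sum pre-log $1$ for every assignment of roles.
\end{corollary}
\begin{proof}
Each single-user bound is attained when the senders that know the message beamform and the others are silent. Time division proves the first claim. For the rest, fix $0<a<1$ and let
\[
\bH=\begin{pmatrix}1&a&a^2\\ a^2&1&a\\ a&a^2&1\end{pmatrix}.
\]
Its determinant is $(1-a^3)^2$ and its principal $2\times2$ minors equal $1-a^3$. So the BC region, and each of the outer bounds, contains a point with all three rates equal to $\frac12\log P-O(1)$.

However, $\bH_{\{1,2\},\{2,3\}}$ has rank one, so $(d_1,d_2,d_3)=(1,0,0)$ for the order $(1,2,3)$. By cyclic symmetry, $d(\pi)=1$ also for $(2,3,1)$ and $(3,1,2)$. A PrMS code is a CuMS code for the cyclic order that starts with the primary user. A CoMS code is a CuMS code for the cyclic order that ends with the cognitive user. Apply Lemma \ref{lem:rank}.
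\end{proof}

Thus, with roles chosen freely and time-shared, the worst-case loss in sum capacity for three single-antenna users is a factor of $2$ for CuMS and $3$ for the other two mechanisms.

\subsection{Discrete Memoryless Channels}
No absolute constant exists for the discrete memoryless model. Let each input alphabet be $[q]^K$. If all senders transmit the same vector, receiver $k$ sees its $k$th coordinate; otherwise all receivers see an erasure. The BC achieves the sum rate $K\log q$.

Under CuMS, the first user has rate at most $\log(q+1)$. Given its message, all outputs are determined by one erasure bit per channel use. The sum rate is therefore at most $\log(q+1)+1$ in every order, and the ratio tends to $K$ as $q\to\infty$.

\section{Conclusions}
On Gaussian multiple-antenna channels, the worst-case advantage of bidirectional cooperation over rotating cumulative sharing is $1+\sqrt2$ for the sum capacity and $4$ for the capacity region. We have not determined whether the additive terms in Corollary \ref{cor:fixed} and Theorem \ref{thm:scalar} can be removed. The best constant for the region also remains open when $K\ge3$ is fixed, or when all terminals have one antenna.

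\appendix[Proof of Theorem \ref{thm:regiontight}]
Alon, Bollob\'as, Gy\'arf\'as, Lehel and Scott \cite{abgls} showed that the largest directed cut of an acyclic digraph may contain only a fraction $\frac14+o(1)$ of its arcs. We build a channel on a digraph of this kind, and add interference that bounds the weighted rate of every code by an average of directed cuts. The cut estimate that we need is proved directly.

\subsection{The Channel}
Fix an integer $D\ge2$, and put $L=D^2$ and $g=\binom D2$. Let $j(1),\dots,j(g)$ be a list in which each $j\in[D-1]$ occurs $D-j$ times. Define $s_L=D^2$ and $s_{\ell-1}=gDs_\ell$.

The users form disjoint classes $V_1,\dots,V_L$. Each class with $\ell<D$ has $D$ users, who own no links. For $\ell\ge D$, each user $u\in V_\ell$ owns $g$ \emph{links} $e=(u,a)$, $a\in[g]$, each of size $s(e)=s_\ell$.

The classes with $\ell\ge D$ are defined recursively. Let $\mathcal E_{<\ell}$ be the set of links owned by earlier classes, and let
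\[
N_\ell=\sum_{e\in\mathcal E_{<\ell}}s(e),\qquad \Xi_\ell=\prod_{e\in\mathcal E_{<\ell}}[s(e)],
\]
so that $\Xi_D$ is a single point. Set
\[
V_\ell=\prod_{a=1}^gV_{\ell-j(a)}\ \times\ \Xi_\ell^{[g]\times[s_\ell]}\ \times\ [D(N_\ell+1)].
\]
A user $u$ is thus specified by \emph{helpers} $v_1,\dots,v_g$, \emph{selectors} $\xi_{a,i}$, and a label whose only purpose is to enlarge the class. If $u$ is uniform on $V_\ell$, all these components are independent and uniform.

The link $e=(u,a)$ has $s_\ell$ antennas of its own at sender $v_a$, with inputs $X_{e,i}$. It has $s_\ell$ antennas at receiver $u$, with outputs $Y_{e,i}=S_{e,i}+Z_{e,i}$, where
\begin{equation}\label{eq:chan}
S_{e,i}=X_{e,i}+J(\xi_{a,i}),\qquad J(\xi)=\sum_{e'\in\mathcal E_{<\ell}}S_{e',\xi(e')} .
\end{equation}
A terminal left without antennas is given one with zero gains.

The map $X\mapsto S$ is integer and triangular with unit diagonal. On the BC, zero-forcing therefore gives pre-log $gs_\ell$ to every $u\in V_\ell$ with $\ell\ge D$. Give these users the weight $w_u=1/(gs_\ell|V_\ell|)$, and all others weight zero. The BC attains the weighted pre-log $D^2-D+1$.

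We show that, for every order and all $\bar P\ge0$, every $R\in\fC_\pi(\bar P)$ satisfies
\begin{equation}\label{eq:goal}
w\cdot R\le\bigl(\tfrac14D^2+8D\bigr)\cdot\tfrac12\log(1+\bar P)+\kappa .
\end{equation}
By concavity this extends to $\fC_\rot(\bP)$ with $\bar P=\sum_kP_k$. The theorem follows on taking $D$ large and then the powers large.

\subsection{Reduction to Integer Signals}
Fix an order and a code of length $n$. Identify each user with its position in the order. Following \cite{bt}, let $\hat X=\lfloor X\rfloor$, and compute $\hat S$ and $\hat J$ from $\hat X$ by \eqref{eq:chan}. The entries of $Y-\hat S$ have second moments at most $\kappa$. Hence
\[
I(m_u;Y_u^n\mid\hat S_u^n,m_{<u})\le h(Y_u^n-\hat S_u^n)-h(Z_u^n)\le n\kappa,
\]
and Fano's inequality gives
\begin{equation}\label{eq:fano}
nR_u\le I(m_u;\hat S^n_u\mid m_{<u})+n\kappa+o(n).
\end{equation}

From now on we omit hats and the superscript $n$. Each $S_{e,i}$ and each $J(\xi)$ is an integer sequence of average power at most $\kappa(1+\bar P)$. Its entropy is therefore at most $\Lambda=n(\frac12\log(1+\bar P)+\kappa)$. Define
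\[
\sH_t(\,\cdot\mid\cdot\,)=H(\,\cdot\mid\cdot\,,m_1,\dots,m_t)/\Lambda,\qquad
\Delta_\ell(t)=\max_{e\in\mathcal E_{<\ell+1}}\sH_t(S_e)/s(e),
\]
with $\Delta_\ell=0$ for $\ell<D$. Then $\Delta_\ell(t)\in[0,1]$ is nondecreasing in $\ell$ and nonincreasing in $t$. Put $y(u)=\Delta_\ell(u-1)$ for $u\in V_\ell$.

For $\ell\ge D$ and $u\in V_\ell$, write $J_{u,a}=(J(\xi_{a,i}))_{i\in[s_\ell]}$ and
\[
\Gamma_{u,a}=\frac{\sH_{v_a}(J_{u,a}\mid J_{u,b},\,b\ne a)}{s_\ell},\qquad
\delta_u=\frac{I(m_u;S_u\mid m_{<u})}{gs_\ell\Lambda}.
\]
Let $\E_\ell$ denote the average over $u\in V_\ell$, with the code and the order held fixed. By \eqref{eq:fano}, it suffices to prove that $\sum_{\ell\ge D}\E_\ell\delta_u\le\frac14D^2+8D$.

\subsection{Analysis of the Interference}
We claim that
\begin{equation}\label{eq:interf}
\E_\ell\bigl(\Delta_{\ell-1}(v_a)-\Gamma_{u,a}\bigr)^+\le2/D .
\end{equation}
This is trivial for $\ell=D$. Otherwise, fix the helpers and the selectors of all links $b\ne a$. Put $t=v_a$, and let the link $e$ attain $\Delta_{\ell-1}(t)$.

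By the chain rule, $s_\ell\Gamma_{u,a}$ is a sum of $s_\ell$ terms $\sH_t(J(\xi_{a,i})\mid\mathcal J)$. Here $\mathcal J$ consists of at most $gs_\ell-1$ sequences $J(\xi)$, specified by selectors other than $\xi_{a,i}$. Fix those selectors, and fix all coordinates of $\xi_{a,i}$ except the one at $e$. Then $J(\xi_{a,i})=W+S_{e,k}$, where $k$ is uniform on $[s(e)]$ and the random sequence $W$ does not depend on $k$. The sequences $(W+S_{e,k})_k$ together with $S_{e,1}$ determine $S_e$. Therefore
\[
\sum_k\sH_t(W+S_{e,k}\mid\mathcal J)\ge\sH_t(S_e\mid\mathcal J)-1\ge\sH_t(S_e)-gs_\ell .
\]
Since $s(e)\ge gDs_\ell$, the mean of $\Gamma_{u,a}$ over the selectors $\xi_{a,\cdot}$ is at least $\Delta_{\ell-1}(t)-1/D$.

Changing one of these $s_\ell$ independent selectors changes $\Gamma_{u,a}$ by at most $1/s_\ell$. Indeed, each sequence adds between $0$ and $1$ to the normalized joint entropy of the others. By the Efron--Stein inequality, a function of independent variables with bounded differences $\beta_i$ has variance at most $\frac14\sum_i\beta_i^2$ \cite[Corollary 3.2]{blm}. So $\Gamma_{u,a}$ has standard deviation at most $s_\ell^{-1/2}\le1/D$. This proves \eqref{eq:interf}.

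\subsection{Analysis of the Rates}
Let $u\in V_\ell$ with $\ell\ge D$. Let $\mathcal O$ be the set of its links whose helper precedes $u$. The inputs of these links are functions of $m_{<u}$, so
\[
I(m_u;S_{\mathcal O}\mid m_{<u})/\Lambda\le\eta_u,\qquad \eta_u=I(m_u;S_{\mathcal E_{<\ell}}\mid m_{<u})/\Lambda .
\]
The chain rule gives $\sum_{u\in V_\ell}\eta_u\le N_\ell$. Hence $\E_\ell\eta_u\le1/D$.

List the remaining links of $u$ by nondecreasing position of the helper, and continue the chain rule along this list. Let $S'$ denote the signals of $\mathcal O$ and of the links listed before $e=(u,a)$. The contribution of $e$ is
\[
\sH_{u-1}(S_e\mid S')-\sH_u(S_e\mid S').
\]
The first entropy is at most $s_\ell\,y(u)$. In the second, condition further on all messages up to position $v_a>u$. These determine the inputs of $e$ and of every link in $S'$, so only the interference terms remain. Thus the second entropy is at least $s_\ell\Gamma_{u,a}$, and
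\begin{equation}\label{eq:delta}
\delta_u\le\eta_u+\frac1g\sum_a\bigl(y(u)-\Gamma_{u,a}\bigr)^+ .
\end{equation}

The helper $v_a$ is uniform on $V_k$, where $k=\ell-j(a)<\ell$. We have
\[
y(v_a)-\Delta_{\ell-1}(v_a)\le\Delta_k(v_a-1)-\Delta_k(v_a).
\]
The right side is nonnegative and sums to at most $1$ over $V_k$, so its mean is at most $1/D$. Together with \eqref{eq:interf} and \eqref{eq:delta}, this gives
\begin{equation}\label{eq:cut}
\E_\ell\delta_u\le\frac1g\sum_a\E_\ell\bigl(y(u)-y(v_a)\bigr)^++\frac4D .
\end{equation}

\subsection{Analysis of the Directed Cuts}
Write $(y(u)-y(v))^+=\int_0^1\mathbf 1\{y(u)>\tau\ge y(v)\}\,d\tau$, and fix $\tau$. Let $x_\ell$ be the fraction of $V_\ell$ with $y>\tau$, and put $x_\ell=0$ outside $[L]$.

The helpers of a uniform user are independent. The fraction of them with $y\le\tau$ therefore has standard deviation at most $1/(2\sqrt g)\le1/D$. It follows that
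\begin{equation}\label{eq:prod}
\frac1g\sum_a\E_\ell\mathbf 1\{y(u)>\tau\ge y(v_a)\}\le\frac1g\sum_ax_\ell\bigl(1-x_{\ell-j(a)}\bigr)+\frac1D .
\end{equation}

Let $\sigma=\sum_\ell x_\ell$. At most $L+D$ of the sums $x_{i+1}+\dots+x_{i+D}$ are nonzero, and they add up to $D\sigma$. By the Cauchy--Schwarz inequality,
\[
D\sum_\ell x_\ell^2+2\sum_{\ell,a}x_\ell x_{\ell-j(a)}=\sum_{i\in\mathbb Z}(x_{i+1}+\dots+x_{i+D})^2\ge\frac{D^2\sigma^2}{L+D}.
\]
Since $2g=D(D-1)$ and $\sum_\ell x_\ell^2\le L$,
\[
\frac1g\sum_{\ell,a}x_\ell\bigl(1-x_{\ell-j(a)}\bigr)\le\sigma-\frac{\sigma^2}{L+D}+\frac L{D-1}\le\frac{L+D}4+\frac L{D-1}.
\]
Sum \eqref{eq:prod} over $\ell$, integrate over $\tau$, and use \eqref{eq:cut}. The result is
\[
\sum_{\ell=D}^L\E_\ell\delta_u\le\frac{L+D}4+\frac L{D-1}+\frac{5L}D\le\frac{D^2}4+8D .
\]
This proves \eqref{eq:goal} and the theorem. \hfill$\square$

\begin{thebibliography}{99}
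\bibitem{dmt} N. Devroye, P. Mitran and V. Tarokh, ``Achievable rates in cognitive radio channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 5, 2006.
\bibitem{nmmk} K. G. Nagananda, P. Mohapatra, C. R. Murthy and S. Kishore, ``Multiuser cognitive radio networks: An information theoretic perspective,'' arXiv:1102.4126, 2011.
\bibitem{ds} N. Devroye and M. Sharif, ``The multiplexing gain of MIMO X-channels with partial transmit side-information,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{lsw} A. Lapidoth, S. Shamai and M. A. Wigger, ``On cognitive interference networks,'' arXiv:0707.1008, 2007.
\bibitem{cj} V. R. Cadambe and S. A. Jafar, ``Interference alignment and the degrees of freedom for the $K$ user interference channel,'' arXiv:0707.0323, 2007.
\bibitem{mtd} D. Maamari, D. Tuninetti and N. Devroye, ``Approximate sum-capacity of $K$-user cognitive interference channels with cumulative message sharing,'' arXiv:1301.6198, 2013.
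\bibitem{survey} D. Maamari, D. Tuninetti and N. Devroye, ``Multi-user cognitive interference channels: A survey and new capacity results,'' arXiv:1510.06804, 2015.
\bibitem{cwj} Y.-C. Chan, J. Wang and S. A. Jafar, ``Towards an extremal network theory -- Robust GDoF gain of transmitter cooperation over TIN,'' arXiv:1901.09885, 2019.
\bibitem{wss} H. Weingarten, Y. Steinberg and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 9, 2006.
\bibitem{vjg} S. Vishwanath, N. Jindal and A. Goldsmith, ``Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 10, 2003.
\bibitem{han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol. 36, no. 2, 1978.
\bibitem{vt} P. Viswanath and D. N. C. Tse, ``Sum capacity of the vector Gaussian broadcast channel and uplink--downlink duality,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 8, 2003.
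\bibitem{costa} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, 1983.
\bibitem{cs} G. Caire and S. Shamai, ``On the achievable throughput of a multiantenna Gaussian broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 7, 2003.
\bibitem{yl} W. Yu and T. Lan, ``Transmitter optimization for the multi-antenna downlink with per-antenna power constraints,'' \emph{IEEE Trans. Signal Process.}, vol. 55, no. 6, 2007.
\bibitem{woe} H. J. Woerdeman, ``A matrix and its inverse: Revisiting minimal rank completions,'' arXiv:math/0608130, 2006.
\bibitem{abgls} N. Alon, B. Bollob\'as, A. Gy\'arf\'as, J. Lehel and A. Scott, ``Maximum directed cuts in acyclic digraphs,'' \emph{J. Graph Theory}, vol. 55, no. 1, 2007.
\bibitem{bt} G. Bresler and D. Tse, ``The two-user Gaussian interference channel: A deterministic view,'' \emph{Eur. Trans. Telecommun.}, vol. 19, no. 4, 2008.
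\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
\end{thebibliography}
\end{document}
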